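# On the Size of the Discriminator in GAN Dynamics for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Mądry, Peebles and Schmidt proved that a GAN with an optimal discriminator learns a mixture of two separated univariate Gaussians. Their discriminators are unions of two intervals. We determine exactly which numbers of intervals give global convergence for every number $k$ of components.

With one interval, the dynamics learn every uniform mixture of $k$ unit-variance Gaussians, without any separation assumption. With occasional tiny perturbations, and all means starting in $[-C,C]$, they reach total variation error $\delta$ in $\mathrm{poly}(k,e^{C^2},1/\delta)$ steps. With two or more intervals, and all large $k$, there is a target for which an open set of initializations never converges. This includes gradient descent on the exact total variation distance. For the original two-component dynamics, we remove the separation assumption on the target and make the dependence on the initial separation polylogarithmic.

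## 1 Introduction

A generative adversarial network (GAN) fits a generator by training it against a discriminator [G+14]. One would like to know when this process finds the true distribution, and when it instead loses some of its modes.

Li, Mądry, Peebles and Schmidt [LMPS18] introduced a model in which this question can be answered rigorously. The target and the generator are uniform mixtures of two unit-variance Gaussians. Their main theorem assumes that all means lie in $[-C,C]$, that the two true means are $\delta$ apart, and that the two initial means are $\delta$ apart. It shows that gradient steps against an optimal discriminator reach total variation error $\delta$ in $\mathrm{poly}(e^{C^2},1/\delta)$ iterations. The proof goes through the possible orderings of the four means.

We extend this guarantee to every number $k$ of components. The bound is polynomial in $k$, its exponents are absolute constants, and no separation is needed. The extension uses a smaller discriminator, a single interval. We prove that this choice is forced: for large $k$, any larger number of intervals creates spurious local minima that trap the dynamics.

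## 2 Adversarial Dynamics with Many Modes

The total variation distance between two $k$-component mixtures is attained on a union of $k$ intervals. This suggests letting the discriminator grow with $k$. However, a single interval already detects a $1/k$ fraction of the distance. Every number of intervals therefore gives a loss with the correct global minimum, and the choice among them depends on the dynamics.

> *Which optimal discriminators lead gradient descent to a target with arbitrarily many modes?*

## 3 The Model

**Generators.** Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Write $\phi_y(x)=\phi(x-y)$ and $\psi_y=\partial_y\phi_y$. For $\mu\in\mathbb R^k$, let $G_\mu=\frac1k\sum_i\phi_{\mu_i}$. The target is $G_{\mu^*}$. We call the numbers $|\mu_i-\mu_j|$, $i\ne j$, the *gaps* of $\mu$.

**Discriminators.** The class $\mathcal D_m$ consists of unions of at most $m$ closed, possibly unbounded, intervals.

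**Loss function.** Set
$$L(\mu,E)=\int_E(G_{\mu^*}-G_\mu),\qquad f_m(\mu)=\max_{E\in\mathcal D_m}L(\mu,E).$$
The set $\{G_{\mu^*}>G_\mu\}$ has at most $k$ components, by Fact 1 in Appendix A. Hence
$$f_m(\mu)\le d_{\rm TV}(G_{\mu^*},G_\mu)=f_k(\mu)\le kf_m(\mu).\tag{1}$$

**Dynamics.** Let $u_E(y)=\int_E\psi_y$, so that $\partial_{\mu_i}L=-u_E(\mu_i)/k$. The optimal discriminator dynamics are
$$E_t\in\arg\max_{E\in\mathcal D_m}L(\mu^{(t)},E),\qquad \mu^{(t+1)}_i=\mu^{(t)}_i+\eta\,u_{E_t}(\mu_i^{(t)}).\tag{2}$$
Ties are broken arbitrarily. This is a gradient step of size $k\eta$, and for $k=m=2$ it is the iteration of [LMPS18]. We take $1/\eta$ to be an integer and call $1/\eta$ steps one *unit of time*.

**Perturbations.** Equal means remain equal under (2). In the *perturbed dynamics*, each mean receives an independent uniform increment from $[-\sigma,\sigma]$ at times $0,\tau_*,2\tau_*,\dots$, where $\tau_*$ is a positive integer. Occasional noise of this kind is familiar from [J+17]. Tiny noise also appears in [LMPS18], where its only purpose is to avoid a null set.

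## 4 One Interval vs. Several Intervals

Below, poly denotes a polynomial with absolute degree and coefficients. Our main result is:

**Theorem 1.** *Let $k\ge2$, $C\ge1$, $\delta\in(0,1)$ and $\mu^*,\mu^{(0)}\in[-C,C]^k$.*

*(a) Let $m=1$ and $0<\sigma\le1/\mathrm{poly}(k,e^{C^2},1/\delta)$. There are*
$$1/\eta,\ \tau_*,\ T\ \le\ \mathrm{poly}\big(k,e^{C^2},1/\delta,\log(1/\sigma)\big),$$
*depending only on $k,C,\delta,\sigma$, such that the perturbed dynamics satisfy $d_{\rm TV}(G_{\mu^*},G_{\mu^{(T)}})\le\delta$ with probability at least $1-\sqrt\sigma$.*

*(b) Let $m=1$ and let the initial means be distinct. There are $\eta_0,\tau_0>0$, depending on $\mu^*,\mu^{(0)},\delta$, such that for $\eta\le\eta_0$ the unperturbed dynamics satisfy $d_{\rm TV}(G_{\mu^*},G_{\mu^{(t)}})\le\delta$ for all $t\ge\tau_0/\eta$.*

*(c) Let $k=2$, let $m$ be arbitrary, and let the initial gap be at least $\gamma\in(0,1)$. There are $1/\eta,T\le\mathrm{poly}(e^{C^2},1/\delta,\log(1/\gamma))$ such that the unperturbed dynamics satisfy $d_{\rm TV}(G_{\mu^*},G_{\mu^{(T)}})\le\delta$.*

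Part (a) allows exponentially small noise and a completely collapsed initialization. Part (c) contains the main theorem of [LMPS18]. It also allows equal true means and an exponentially small initial gap.

The restriction to one interval in (a) and (b) is necessary.

**Theorem 2.** *There is $k_0$ such that the following holds for all $k\ge k_0$ and $m\ge2$. There are a target with distinct means and a nonempty open set $\mathcal V\subset\mathbb R^k$ such that, for all sufficiently small $\eta$, every run started in $\mathcal V$ satisfies*
$$d_{\rm TV}(G_{\mu^*},G_{\mu^{(t)}})\ge\frac1{2k}\qquad\text{for all }t.$$
*The same holds for the perturbed dynamics when $\sigma$ is sufficiently small.*

### 4.1 Analyzing the One-Interval Dynamics

We outline the proof of Theorem 1 here and give the details in Appendix A. The idea is that a generator which is far from the target, but barely moves, must be pulling two of its means apart exponentially fast. This cannot continue for long.

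Write $f=f_m$ and $\|v\|^2=\frac1k\sum_iv_i^2$. Gradients refer to this inner product. Let $\mu(\tau)$ be the piecewise linear path with $\mu(\eta t)=\mu^{(t)}$. All lemmas concern unperturbed runs. The first three hold for every $m$.

**Lemma 1 (Boundedness).** *Let $\mu^*\in[-C,C]^k$ and $B_0=C+\sqrt{2\log k}+1$. A step preserves the order of the means, multiplies each gap by at least $e^{-\eta}$, and does not increase $\max(\|\mu\|_\infty,B_0)$.*

The next two lemmas are standard in spirit; compare [JL23].

**Lemma 2 (Descent).** *Let $x(\tau)$ be the subgradient flow of $f$ from $\mu(0)$. Then $\|\mu(\tau)-x(\tau)\|\le e^\tau\sqrt\eta$. For $\tau\le1$,*
$$f(\mu(\tau))\le f(\mu(0))-\|\mu(\tau)-\mu(0)\|^2+5\sqrt\eta.$$

**Lemma 3 (Barriers).** *Let $K$ be compact and suppose $c$ is not a critical value of $f$. There is $\beta>0$ such that, for all small $\eta$, if $\mu(0)\in K$ and $f(\mu(0))\le c$, then $f(\mu(1))\le c-\beta$.*

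The optimal discriminator may jump from step to step, so we must understand averages of discriminators. Define
$$H(y)=\frac{\#\{i:\mu_i\le y\}-\#\{i:\mu^*_i\le y\}}k,\qquad a=a_\mu=H*\phi.$$
Then $a'=G_\mu-G_{\mu^*}$. With the conventions $a(\pm\infty)=0$ and $\phi_{\pm\infty}=0$,
$$L(\mu,[\ell,r])=a(\ell)-a(r),\qquad u_{[\ell,r]}=\phi_\ell-\phi_r.$$

Fix $B\ge1$ and $\delta\in(0,1/2]$, and put
$$\varepsilon=\varepsilon(B,\delta)=(\delta e^{-B^2})^A,$$
where $A$ is a sufficiently large absolute constant.

Consider a nonempty finite family of pairs $(\ell,r)\in[-\infty,\infty]^2$. Give each endpoint $\ell$ the sign $s=+1$ and each endpoint $r$ the sign $s=-1$. An endpoint $x$ is *strong* if $s\,a(x)\ge\delta/4$, and *weak* otherwise. The family is *admissible* if:

- **(A1)** every endpoint satisfies $s\,a(x)\ge-\varepsilon$;
- **(A2)** every pair has a strong endpoint;
- **(A3)** $r'\ge\ell+\delta$ whenever $\ell$ and $r'$ are finite weak endpoints of signs $+1$ and $-1$ respectively.

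Write $U[y,y']=(U(y')-U(y))/(y'-y)$. The core of the proof is the following lemma, whose constants do not depend on $k$.

**Lemma 4 (Move or split).** *Let $\mu,\mu^*\in[-B,B]^k$, with the $\mu_i$ distinct. Let $U$ be the average of $\phi_\ell-\phi_r$ over an admissible family. Then $|U(\mu_i)|>3\varepsilon$ for some $i$, or $U[\mu_i,\mu_j]>3\varepsilon$ for some $i\ne j$.*

Applying this to the discriminators chosen along a run gives:

**Lemma 5 (No stalling).** *Suppose $m=1$ or $k=2$, and $\eta\le\varepsilon$. Consider a run of duration $\tau\ge1$ whose target and iterates lie in $[-B,B]^k$. Suppose its initial point $\mu$ has distinct coordinates and $f(\mu)\ge\delta$. Then some iterate $\mu'$ has $\|\mu'-\mu\|_\infty>\varepsilon$, or some gap grows over the run by a factor of at least $e^{\varepsilon\tau}$.*

## 5 Why Do Larger Discriminators Get Stuck?

Place one true mean far to the right of everything else. A one-interval discriminator points toward this missing mode. With a second interval, the discriminator can also penalize any deficit that opens among the other modes.

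We construct a generator whose $k$ components together dominate the other $k-1$ true components pointwise. No small rearrangement can advance its rightmost mean while preserving this domination.

**Lemma 6 (A jammed generator).** *For every sufficiently large $k$ there are $\mu_1^*,\dots,\mu_{k-1}^*$ and $\bar\mu\in\mathbb R^k$, with $\bar\mu_k$ larger than the other $2k-2$ numbers, such that*
$$F=\sum_{i<k}\phi_{\mu_i^*}-\sum_{i\le k}\phi_{\bar\mu_i}\le0\quad\text{on }\mathbb R.$$
*Moreover, some convex combination $h=\sum_zw_z\phi_z$, taken over zeros $z$ of $F$, satisfies*
$$h'(\bar\mu_k)<0,\qquad h'(\bar\mu_i)=0>h''(\bar\mu_i)\quad\text{for all }i<k.$$

Moving the generator to $\mu$ changes $\sum_zw_zF(z)$ by $\sum_i(h(\bar\mu_i)-h(\mu_i))$. So every small move that advances the last mean opens a deficit. If the missing mode is far enough away, its attraction cannot pay for this deficit. Appendix B proves Lemma 6 and Theorem 2.

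## 6 Related Work

The closest work is [LMPS18], from which we take the model and the dynamics. That paper also counts zeros of Gaussian sums and shows that the means stay bounded. It then bounds the gradient from below and excludes mode collapse for two components. We instead allow means to come arbitrarily close, and study the averaged discriminator.

Farnia et al. [F+20] design an adversarial game for Gaussian mixtures and prove parameter recovery for two symmetric, well-separated components. Bai, Ma and Risteski [BMR18] study the distinguishing power of restricted discriminators. Doan et al. [D+18] observe experimentally that weak discriminators help recover missing modes. Li, Zhang and Farnia [LZF24] contrast poor local optima of mode-seeking divergences with the Wasserstein landscape. Our separation is between discriminator sizes within one family, for a target that the generator can represent exactly.

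For likelihood methods, equal-weight mixtures have bad local optima from three components on [J+16]. Global guarantees under separation are known for overparameterized gradient EM [Z+25] and for the reverse Fisher divergence [T26]. The recent paper [EM26] proves global convergence of univariate EM for any number of components when the weights are also trained. Theorem 1 trains only the $k$ means and gives a polynomial bound without separation.

Our tools are classical. Lemma 4 is a quantitative use of the variation-diminishing property of the Gaussian kernel [K68]. Polynomial interpolation and quadrature are used to compare mixtures in [WY20].

## 7 Conclusions

Among the classes $\mathcal D_m$, exactly one gives global convergence with small steps for every number of components, namely $\mathcal D_1$. Some questions remain open. Our polynomial bound for general $k$ uses perturbations, and we have not optimized its exponents. We also do not know the smallest $k$ at which two intervals fail.

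## A Omitted Proofs from Section 4.1

### A.1 Setup and Basic Facts

For every $E$ we have $|u_E^{(j)}|\le\frac12\|\phi^{(j+1)}\|_1$, and so
$$|u_E|\le\tfrac12,\qquad |u_E'|\le\tfrac12,\qquad |u_E''|\le1.\tag{3}$$
Thus $f$ is $\frac12$-Lipschitz and $f+\frac14\|\cdot\|^2$ is convex. Each step of (2) is a subgradient step for $f$.

**Fact 1** ([PS76, Part V]). *A nonzero function $\sum_jp_j\phi_{y_j}$, with $y_1<y_2<\cdots$ and polynomials $p_j$ of degree less than $d_j$, has fewer than $\sum_jd_j$ real zeros, counted with multiplicity. If the $p_j$ are constants, the number of zeros is at most the number of sign changes in $(p_j)$.*

**Fact 2** ([B73, Chapter III]). *Suppose $f$ is Lipschitz and $f+\frac14\|\cdot\|^2$ is convex. From each point there is a unique Lipschitz curve with $\dot x\in-\partial f(x)$ almost everywhere. Along it, $\frac d{d\tau}f(x)=-\|\dot x\|^2$ almost everywhere.*

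**Fact 3** ([B+07, Corollary 9 and Theorem 11]). *A Lipschitz function $f$ definable in an o-minimal structure has finitely many Clarke critical values. For each bounded box and each $c$, there are $\rho>0$ and an increasing continuous function $\chi$ on $[0,\rho)$, of class $C^1$ on $(0,\rho)$, with the following property. If $x$ is in the box, $0<f(x)-c<\rho$ and $v\in\partial f(x)$, then $\chi'(f(x)-c)\|v\|\ge1$.*

Fact 3 applies to $f_m$, which is definable from the Pfaffian function $\Phi$ [W99].

### A.2 Proof of Theorem 1 Given the Lemmas

Put $B=B_0+1$, $\delta_0=\delta/(2k)$ and $\varepsilon=\varepsilon(B,\delta_0)$. Then $1/\varepsilon\le\mathrm{poly}(k,e^{C^2},1/\delta)$. By (1), it suffices to achieve $f\le2\delta_0$.

**Part (a).** Run for $M$ epochs, each consisting of a perturbation followed by $\tau_*$ units of time, where
$$\tau_*=\lceil\varepsilon^{-1}\log(3B/\sigma^2)\rceil,\qquad M=\lceil4k\tau_*/\varepsilon^2\rceil.$$
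Take the largest allowed $\eta\le\varepsilon$ with $10M\tau_*\sqrt\eta\le\delta_0/2$, and let $T=M\tau_*/\eta$. The hypothesis on $\sigma$ ensures $k^2M\sigma\le\sqrt\sigma\le\delta_0/2$. By Lemma 1, all iterates lie in $[-B,B]^k$.

After a perturbation, a given gap is below $\sigma^2$ with conditional probability at most $\sigma$. So with probability at least $1-\sqrt\sigma$, all gaps are at least $\sigma^2$ after every perturbation. Assume this event.

Suppose $f\ge\delta_0$ after every perturbation. No gap can grow by $e^{\varepsilon\tau_*}$ during an epoch, since it would then exceed $2B$. By Lemma 5, each epoch contains an iterate at $\|\cdot\|$-distance at least $\varepsilon/\sqrt k$ from the epoch's perturbed starting point.

Cut each epoch at that iterate and at integer times. This gives at most $2\tau_*$ pieces, whose squared displacements sum to at least $\varepsilon^2/(2k\tau_*)$. Over the whole run, the error terms of Lemma 2 and the perturbations contribute at most $\delta_0$. Hence $f$ decreases by at least $2-\delta_0$, which is impossible because $0\le f\le1$.

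So $f<\delta_0$ after some perturbation. The same error bound gives $f\le2\delta_0$ at the end.

**Part (b).** By Lemmas 1 and 2, the flow $x$ from $\mu^{(0)}$ stays in $[-B,B]^k$. Let $f(x(\tau))\downarrow c_\infty$. If the limit is attained, the flow stops. Otherwise Facts 2 and 3 give $\|\dot x\|\le-\frac d{d\tau}\chi(f(x)-c_\infty)$ for large $\tau$. In both cases the flow has finite length and converges to some $\bar x$.

Suppose $c_\infty>0$. Let $\varepsilon'=\varepsilon(B,c_\infty/2)$, and let $\gamma$ be the smallest initial gap. Choose an integer $\tau_1$ after which $\|x-\bar x\|_\infty\le\varepsilon'/4$, and an integer $\tau_2>(\tau_1+\log(2B/\gamma))/\varepsilon'$.

For small $\eta$, Lemma 2 gives $\|\mu(\tau)-\bar x\|_\infty\le\varepsilon'/2$ throughout $[\tau_1,\tau_1+\tau_2]$. At time $\tau_1$ we have $f\ge c_\infty/2$, and all gaps are at least $\gamma e^{-\tau_1}$. Lemma 5 then produces a gap larger than $2B$, a contradiction.

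Thus $c_\infty=0$. Pick a noncritical value $c\in(0,\delta_0)$ and an integer $\tau_0$ with $f(x(\tau_0))<c$. For small $\eta$, we have $f(\mu(\tau_0))\le c$. Lemma 3 keeps $f\le c$ at all later integer times, and Lemma 2 gives $f\le2\delta_0$ in between.

**Part (c).** Let $M=\lceil4/\varepsilon^2\rceil$. Run for $\tau=M+\lceil\varepsilon^{-1}(M+\log(3B/\gamma))\rceil$ units of time, with the largest allowed $\eta\le\varepsilon$ such that $10\tau\sqrt\eta\le\delta_0$.

Suppose every unit starts with $f\ge\delta_0$. If the first alternative of Lemma 5 holds in a unit, then $f$ decreases there by $\varepsilon^2/2$, up to the errors of Lemma 2. These errors total at most $\delta_0$, so this happens in fewer than $M$ units. In each such unit the gap shrinks by at most a factor $e$. In every other unit it grows by at least $e^\varepsilon$. The final gap is then at least $3B$, which is impossible.

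Hence some unit starts with $f<\delta_0$, and $f\le2\delta_0$ at the end. ∎

### A.3 Proofs of Lemmas 1–3

*Proof of Lemma 1.* The map $y\mapsto y+\eta u_E(y)$ has derivative at least $1-\eta/2\ge e^{-\eta}$. This gives the first two claims.

Let $y$ be the largest mean. If $y\le B_0-1$, it remains below $B_0$. Otherwise, for $x\ge y$,
$$G_\mu(x)\ge\tfrac1k\phi(x-y)\ge\tfrac1ke^{(y-C)^2/2}\phi(x-C)>G_{\mu^*}(x).$$
The class $\mathcal D_m$ is closed under intersection with half-lines, so an optimal $E$ meets $[y,\infty)$ in a null set. Hence $u_E(y)\le0$. The smallest mean is treated symmetrically. ∎

*Proof of Lemma 2.* Let $\mu^-$ be the most recent iterate. Convexity of $f+\frac14\|\cdot\|^2$ gives $\langle\dot\mu-\dot x,\mu^--x\rangle\le\frac12\|\mu^--x\|^2$. Also $\|\dot\mu-\dot x\|\le1$ and $\|\mu-\mu^-\|\le\eta/2$. Therefore
$$\tfrac12\tfrac d{d\tau}\|\mu-x\|^2\le\|\mu-x\|^2+\eta,$$
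and Grönwall's inequality gives the first claim.

For $\tau\le1$, Fact 2 gives $f(x(\tau))\le f(x(0))-\|x(\tau)-x(0)\|^2$. Replacing $x(\tau)$ by $\mu(\tau)$ costs at most $\frac32e\sqrt\eta\le5\sqrt\eta$. ∎

*Proof of Lemma 3.* The graph of $\partial f$ is closed. So for some $b\in(0,1)$, all subgradients have norm at least $b$ at points within distance $1$ of $K$ where $|f-c|\le b$. By Fact 2, $f(x(1))\le c-b^2$. Now apply Lemma 2, with $\beta=b^2/2$. ∎

### A.4 Proof of Lemma 4

Let $\Lambda=B^2+\log(1/\delta)$, so that $\varepsilon=e^{-A\Lambda}$. Put $R=A_0\sqrt\Lambda$. The absolute constant $A_0\ge10$ is fixed in Step 2, and $A$ is chosen afterwards.

The function $H$ is supported in $[-B,B]$ and satisfies $|H|\le1$. Hence $|a(x)|\le e^{-(|x|-B)^2/2}$ for $|x|\ge B$, and
$$|a(x)|\ge\delta/4\quad\Longrightarrow\quad|x|\le3\sqrt\Lambda.\tag{4}$$
By (A2), we also have $\|H\|_1\ge\delta/2$.

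**Step 1: giving the endpoints a margin.** Let $Z=|H|*\phi$. Let $M(x)$ be the mean of the probability density $y\mapsto|H(y)|\phi(x-y)/Z(x)$. Then $M'(x)$ is its variance. The density is at most $1/Z(x)$, so $M'\ge Z^2/12$. Moreover, $Z\ge\frac\delta2\phi(2R)$ on $[-R-1,R+1]$.

By (A3), there is $x_*\in[-R-1,R+1]$ such that the weak endpoints in $[-R,R]$ satisfy $\ell\le x_*-\delta/2$ and $r\ge x_*+\delta/2$. Define
$$\tilde H(y)=H(y)+\frac\delta{16B}(M(x_*)-y)|H(y)|,\qquad \tilde a=\tilde H*\phi=a+\frac\delta{16B}\,Z\cdot(M(x_*)-M).$$
Then $\tilde H$ has the same sign as $H$, $|\tilde H|\le2$, and $|\tilde a-a|\le\delta/8$. Strong endpoints therefore satisfy $s\,\tilde a\ge\delta/8$.

At weak endpoints in $[-R,R]$, the correction $\tilde a-a$ has sign $s$ and size at least $e^{-O(R^2)}$. Using (A1), for $A$ large we obtain
$$s\,\tilde a(x)\ge\kappa=e^{-O(R^2)}\quad\text{at every endpoint }x\in[-R,R].\tag{5}$$

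**Step 2: a differential inequality for $U$.** Order the endpoints in $[-R,R]$ and group them into maximal runs of equal sign. Let the alternating signs of the runs be $s_0,\dots,s_N$, and choose one endpoint $x_j$ from each run.

By (5), there are zeros $\xi_1,\dots,\xi_N$ of $\tilde a$ separating the runs. Put $P(x)=\prod_j(x-\xi_j)$. At each endpoint in $[-R,R]$, the sign of $s_NP$ is the sign of that endpoint.

The entire function $\tilde a(z)/\phi(z)=\int\tilde H(y)e^{zy-y^2/2}dy$ has modulus at most $6e^{B|z|}$. Apply the maximum principle to $\tilde a/(\phi P)$ on the disc $|z|\le4R$. At every strong endpoint $x$, this gives
$$|P(x)|\ge(3R)^N\frac\delta{48}e^{-4BR}.\tag{6}$$
Since $|P(x)|\le(2R)^N$, it follows that $N=O(A_0\Lambda)$. For large $A_0$ we thus have $N\le R^2/4$.

Let $\tilde U(y)=e^{y^2/2}U(y)$, and let $\partial$ denote differentiation in $y$. Since $e^{y^2/2}\phi_x(y)=\phi(x)e^{xy}$,
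$$s_NP(\partial)\tilde U(y)=e^{y^2/2}\operatorname*{avg}_{(\ell,r)}\,s_N\big[P(\ell)\phi_\ell(y)-P(r)\phi_r(y)\big],$$
where infinite endpoints contribute zero. For $|y|\le B+1$, the terms inside the average behave as follows.

- Every endpoint in $[-R,R]$ contributes a nonnegative amount.
- A strong endpoint contributes at least $(3R)^Ne^{-O(A_0\Lambda)}$, by (4) and (6).
- An endpoint with $|x|>R$ contributes at most $(2|x|)^Ne^{-x^2/8}\le(2R)^Ne^{-A_0^2\Lambda/8}$ in absolute value. Here we used $N\le R^2/4$.

Fix $A_0$ so large that the second quantity is at least twice the third. By (A2),
$$s_NP(\partial)\tilde U\ge R^Ne^{-O(\Lambda)}\quad\text{on }[-B-1,B+1].\tag{7}$$

**Step 3: well-spread sign changes of $H$.** We claim that there are $y_0<\dots<y_N$ in $[-B,B]$ with $s_jH(y_j)>0$ and
$$\prod_{i\ne j}\frac{|y_i-y_j|}R\ge\rho=e^{-O(\Lambda)}\quad\text{for every }j.\tag{8}$$

In finite dimensions, the mean of a distribution on a set lies in the convex hull of that set. So there is a finite sum
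$$v=\sum_ib_i\operatorname{sign}(H(y_i))\,\phi_{y_i},\qquad b_i>0,\quad\sum_ib_i\le\|\tilde H\|_1\le4B,$$
which agrees with $\tilde a$ at $x_0,\dots,x_N$.

If there are more than $N+1$ terms, their vectors of values at the $x_j$ are linearly dependent. Move the coefficients along a dependence, in a direction that does not increase $\sum b_i$, until one vanishes. Repeating this leaves at most $N+1$ terms.

By (5), $v$ has $N$ sign changes in $(x_0,x_N)$. By Fact 1, it has exactly $N+1$ terms, their signs alternate, and it has no further zeros. Its sign at $+\infty$ is therefore $s_N$, which gives $s_jH(y_j)>0$.

For $N=0$, (8) is trivial. Otherwise fix $j$. In $v(x)$, replace $\phi(x-y_j)$ by the value at $y_j$ of the Lagrange interpolant of $y\mapsto\phi(x-y)$ at the other $N$ nodes. Fourier inversion gives $\|\phi^{(N)}\|_\infty\le\sqrt{N!}$, so this changes $v$ by at most
$$\frac{4B}{\sqrt{N!}}\prod_{i\ne j}|y_i-y_j|.$$
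The new function is a combination of $N$ Gaussians and cannot have $N$ sign changes. So the displayed quantity is at least $\kappa$. Since $R^N\le\sqrt{N!}\,e^{R^2/2}$, (8) follows.

**Step 4: the opposite signs for $U$.** Suppose the lemma fails, so that $|U(\mu_i)|\le3\varepsilon$ and $U[\mu_i,\mu_j]\le3\varepsilon$ for all $i\ne j$.

Partition $\{0,\dots,N\}$ into blocks. These are the pairs $\{j,j+1\}$ with signs $(-,+)$, the singleton $\{0\}$ if $s_0=+1$, and the singleton $\{N\}$ if $s_N=-1$. We assign a center $c$ to each block and a new point $y_j'$ to each index.

For a pair, $H(y_{j+1})-H(y_j)\ge2/k$. Hence $(y_j,y_{j+1}]$ contains two generator means. The difference between $U$ and its chord through these means vanishes at both. So it has a zero $c$ in the closed interval between them at which its derivative is nonpositive. Thus $|U(c)|\le3\varepsilon$ and $U'(c)\le3\varepsilon$. Set $y_j'=c-\sqrt\varepsilon$ and $y_{j+1}'=c+\sqrt\varepsilon$.

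If $s_0=+1$, there is a generator mean $c\le y_0$, and we set $y_0'=c$. If $s_N=-1$, there is a generator mean $c>y_N$, and we set $y_N'=c$. Since $|U''|\le1$, in all cases
$$s_jU(y_j')\le7\varepsilon.\tag{9}$$

If block $I$ precedes block $I'$, then $c_{I'}-c_I\ge y_{\min I'}-y_{\max I}$. Every factor in (8) is at most $1$. Applying (8) at $\min I$ and at $\max I$ therefore gives $\prod_{I'\ne I}(|c_I-c_{I'}|/R)\ge\rho^2$.

Take $A$ large enough that $\sqrt\varepsilon\le\rho^2/4$. Then the $y_j'$ are increasing, they lie in $[-B-1,B+1]$, and
$$\prod_{i\ne j}\frac{|y_i'-y_j'|}R\ge\frac{\sqrt\varepsilon}R\,2^{-N}\rho^4=\sqrt\varepsilon\,e^{-O(\Lambda)}.\tag{10}$$

**Step 5: the contradiction.** Let $Q$ be the polynomial of degree at most $N$ with $Q(y_j')=7\varepsilon s_je^{(B+1)^2/2}$. By Lagrange's formula and (10), its maximum modulus $\|Q\|$ on $|z|\le3R$ is at most $\sqrt\varepsilon\,e^{O(\Lambda)}$. Cauchy's estimates and $N\le R^2$ give, on $[-B-1,B+1]$,
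$$|P(\partial)Q|\le\sum_{i=0}^N\binom NiR^{N-i}\frac{i!}{R^i}\|Q\|\le(N+1)R^N\|Q\|.$$
None of the implied constants depends on $A$. So for large $A$, (7) shows that $V=\tilde U-Q$ satisfies $s_NP(\partial)V>0$ throughout this interval.

On the other hand, (9) gives $s_jV(y_j')\le0$ for every $j$. Apply the mean value theorem to $e^{-\xi_1y}V$. For each $j\ge1$, it gives a point of $(y'_{j-1},y'_j)$ at which $s_j(\partial-\xi_1)V\le0$. Repeating with $\xi_2,\dots,\xi_N$ gives a point at which $s_NP(\partial)V\le0$, a contradiction. ∎

### A.5 Proof of Lemma 5

Assume every iterate $\mu'$ satisfies $\|\mu'-\mu\|_\infty\le\varepsilon$. Then $a_{\mu'}$, $L(\mu',E)$ and $f(\mu')$ differ from their values at $\mu$ by at most $\varepsilon/2$. Write $a=a_\mu$.

Let $U$ be the average of the $u_{E_t}$ over the run. Each mean has net displacement at most $\varepsilon$, so (3) gives $|U(\mu_i)|\le\varepsilon/\tau+\varepsilon/2\le3\varepsilon$.

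Suppose $U$ comes from an admissible family. Lemma 4 then gives $U[\mu_i,\mu_j]>3\varepsilon$ for some $i\ne j$. By (3), the logarithm of this gap increases by
$$\sum_t\log\big(1+\eta\,u_{E_t}[\mu_i^{(t)},\mu_j^{(t)}]\big)\ge\tau\big(U[\mu_i,\mu_j]-\varepsilon-\eta\big)\ge\varepsilon\tau,$$
as required. In each case below we prove admissibility or reach a contradiction.

**Case 1: $m=1$.** An optimal interval $[\ell,r]$ for $\mu'$ has $a_{\mu'}(\ell)\ge0\ge a_{\mu'}(r)$, since otherwise extending it to a half-line would improve it. This gives (A1). Also $a(\ell)-a(r)\ge f(\mu)-\varepsilon$, which gives (A2).

For (A3), suppose $[\ell,r]$ and $[\ell',r']$ are chosen during the run, with $\ell$ and $r'$ weak. Then
$$a(\ell')-a(r)>2(f(\mu)-\varepsilon)-\delta/2\ge f(\mu).$$
By the definition of $f_1$, this forces $\ell'>r$. Since $|a'|\le1$, we get $r'-\ell\ge\ell'-r\ge\delta$.

In the remaining cases $k=2$ and $m\ge2$. The optimal set is then $\{G_{\mu^*}>G_{\mu'}\}$, up to a null set. Sort both pairs of means, and call $\mu'$ *nested* if $(\mu_1'-\mu_1^*)(\mu_2'-\mu_2^*)<0$.

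For nested $\mu'$, the density difference has integral zero and the same sign in both tails. By Fact 1, it changes sign exactly twice. So $a_{\mu'}$ has a positive maximum at one crossing $\ell$ and a negative minimum at the other crossing $r$. In either order of the crossings,
$$u_E=\phi_\ell-\phi_r,\qquad f(\mu')=a_{\mu'}(\ell)-a_{\mu'}(r).$$

**Case 2: all iterates are nested.** Then $a(\ell)\ge\max a-\varepsilon$ and $a(r)\le\min a+\varepsilon$ for every pair, and $\max a-\min a\ge\delta$. So (A1) holds, and either all the $\ell$'s or all the $r$'s are strong. This gives (A2) and (A3).

**Case 3: some iterate is not nested.** By reflection, assume it is coordinatewise at most $\mu^*$. Then every iterate satisfies $\mu_i'\le\mu_i^*+2\varepsilon$. No iterate is coordinatewise at least $\mu^*$, since that would give $f(\mu')\le\varepsilon$. Two possibilities remain for each iterate.

If $\mu'\le\mu^*$, the optimal set misses $(-\infty,\mu_1')$ and contains $(B,\infty)$, up to null sets. Hence $u_E(\mu_1')\ge\phi(2B)$.

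If $\mu'$ is nested, note that the negative part of its function $H$ has integral at most $2\varepsilon$. Thus $a_{\mu'}(r)\ge-\varepsilon$, and so $a_{\mu'}(\ell)\ge\delta/4$. With $\Lambda$ and $R$ as in Section A.4, (4) gives $|\ell|\le3\sqrt\Lambda$. The positive part of $H$ has integral at least $\delta/2$, so $a_{\mu'}\ge\frac\delta2\phi(2R)-\varepsilon>0$ on $[-R,R]$. Therefore $|r|>R$, and
$$u_E(\mu_1')\ge\phi(4\sqrt\Lambda)-\phi(R-\sqrt\Lambda).$$

For large $A$, both lower bounds exceed $\varepsilon$. The first mean then travels more than $\varepsilon$ in one unit of time, contrary to our assumption. ∎

## B Omitted Proofs from Section 5

### B.1 Proof of Theorem 2 Given Lemma 6

Write $Y=\bar\mu_k$. Complete the target with a large mean $\mu_k^*=D$. The function
$$F_\mu=k(G_{\mu^*}-G_\mu)-\phi_D$$
does not depend on $D$, and $F_{\bar\mu}=F$.

By Lemma 6, there is a small closed ball $K$ around $\bar\mu$ on which $\mu_k$ is the largest coordinate and
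$$\sum_zw_zF_\mu(z)=\sum_i\big(h(\bar\mu_i)-h(\mu_i)\big)>0\quad\text{whenever }\mu\ne\bar\mu\text{ and }\mu_k\ge Y.$$
By compactness, there are $\beta>0$ and a bounded interval $I_0$ such that each $\mu\in\partial K$ satisfies one of the following:

1. $\int_IF_\mu\ge\beta$ for some interval $I\subset I_0$;
2. $\mu_k\le Y-2\beta$.

Put $\Delta=(D-Y)/2$. In the first case, the discriminator $I\cup[D/2,\infty)$ gives $kf_m(\mu)\ge1+\beta-o(1)$, uniformly as $D\to\infty$. This is where we use $m\ge2$. In the second case, the discriminator $[Y+\Delta-\beta,\infty)$ gives
$$kf_m(\mu)\ge1-(k+1)\Phi(-\Delta-\beta).$$

For large $D$, both $\phi_D$ and $-F$ are at least $\phi_Y/2$ on $[Y+\Delta,\infty)$. Since $F\le0$,
$$kf_m(\bar\mu)\le\int(\phi_D+F)_+=1-\int\min(\phi_D,-F)\le1-\tfrac12\Phi(-\Delta).$$
The ratio $\Phi(-\Delta-\beta)/\Phi(-\Delta)$ tends to zero. So for large $D$,
$$f_m(\bar\mu)<\min_{\partial K}f_m,\qquad\min_Kf_m>\frac1{2k},$$
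where the second inequality uses the discriminator $[D/2,\infty)$. Both inequalities survive a small change of the target, so we may make its means distinct.

Choose $f_m(\bar\mu)<c'<c<\min_{\partial K}f_m$ with $c$ noncritical, using Fact 3. Let $\mathcal V=\{\mu\in\operatorname{int}K:f_m(\mu)<c'\}$.

Consider a unit of time that starts in $K$ with $f_m\le c$. For small $\eta$, Lemma 2 prevents the path from reaching $\partial K$. By Lemma 3, the unit ends with $f_m$ below $c$ by a fixed margin. A perturbation changes $f_m$ by at most $\sigma/2$ along its whole segment. For small $\sigma$, it therefore leaves the point in $K$ with $f_m\le c$. By induction, every run from $\mathcal V$ stays in $K$. ∎

### B.2 Proof of Lemma 6

We first solve an extremal problem in which a large cluster of slightly displaced components is replaced by a derivative $\alpha\psi_t$. We then convert the derivatives back into clusters.

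A *configuration* $\theta=(t,\alpha,Y)$ consists of nodes $0=t_1\le\dots\le t_n\le Y$, with $t_n\ge1$, and weights $\alpha_j\ge0$. It is *feasible* if
$$F_\theta=\phi_0-\phi_{t_n}-\phi_Y+\sum_{j=1}^n\alpha_j\psi_{t_j}\le0\quad\text{on }\mathbb R.$$
We will maximize $Y$ over feasible configurations.

Let $\nu$ be the signed measure with mass $\alpha_j$ at each $t_j$, minus Lebesgue measure on $[0,t_n]$. Put $b=\nu*\phi$. The function $b(x)+\Phi(x-Y)$ has derivative $-F_\theta$. So feasibility says that it is nondecreasing, from $0$ to $1$.

**Step 1: for fixed $n$, the feasible set is compact.** It is closed. From $b(t_j)\le1$ we get $\alpha_j\le2/\phi(0)$.

If $t_n\to\infty$ along a feasible sequence, then $b(x)+\Phi(x-Y)\to-1$ at the midpoint of the longest interval between consecutive nodes. This is impossible, so $t_n$ is bounded.

If $Y\to\infty$, a subsequential limit of $b$ is nondecreasing and vanishes at both infinities. The limiting $\nu$ is then zero, which contradicts $t_n\ge1$.

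**Step 2: feasibility with $t_n=1$ forces $Y=O(\sqrt{n\log n})$.** The measure $\nu$ has total variation at most $7n$, so $|b(x)|\le7ne^{-x^2/4}$. For $x\le Y/2$, monotonicity gives
$$-\Phi(-Y/2)\le b(x)\le b(Y/2)+\Phi(-Y/2).$$
Hence $|b|\le8ne^{-Y^2/16}$ everywhere. The geometric mean of the two bounds gives $|b(x)|\le8ne^{-Y^2/32-x^2/8}$.

Let $p(y)=\prod_j(y-t_j)^2$ and $q(x)=\mathbb E\,p(x+i\zeta)$, with $\zeta$ standard normal. Then $q*\phi=p$ and $|q(x)|\le\mathbb E(|x|+|\zeta|+1)^{2n}$. At least half of $[0,1]$ is at distance at least $1/(4n)$ from every node. Therefore
$$\tfrac12(4n)^{-2n}\le\int_0^1p=\Big|\int p\,d\nu\Big|=\Big|\int qb\Big|\le n^{O(n)}e^{-Y^2/32},$$
which proves the claim.

**Step 3: a feasible configuration with much larger $Y$.** Let $S$ be a large integer and $d=\lceil\log S\rceil$. On each cell $I=[i,i+1]$, $0\le i<S$, take the $(d+1)$-node Gauss–Radau rule for the weight $1+y/S$, with one node at the left endpoint.

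The weights of this rule are positive. For smooth $v$, the integral minus the rule equals $c_Iv^{(2d+1)}(\xi)$ for some $\xi\in I$ [G04, §1.4]. Here
$$c_I=\frac1{(2d+1)!}\int_I(y-i)\,\omega(y)^2(1+y/S)\,dy\in\Big(0,\frac2{(2d+1)!}\Big],$$
and $\omega$ is the monic polynomial vanishing at the $d$ interior nodes.

Use all these nodes and weights, together with $t_n=Y=S$ and $\alpha_n=0$. Then $n=S(d+1)+1$. Integration by parts gives
$$\int_0^S(1+y/S)\psi_y\,dy=2\phi_S-\phi_0-\frac1S\int_0^S\phi_y\,dy.$$
Consequently, for points $\xi_I\in I$ depending on $x$,
$$F_\theta(x)=-\sum_I\Big[\frac1S\int_I\phi(x-y)\,dy+c_I\,\mathrm{He}_{2d+2}(x-\xi_I)\,\phi(x-\xi_I)\Big].$$
The monic Hermite polynomial $\mathrm{He}_{2d+2}$ has all its zeros in $(-\lambda,\lambda)$, where $\lambda=2\sqrt{2d+2}$. So a bracket is positive if $|x-\xi_I|\ge\lambda$.

Otherwise its first term is at least $\phi(\lambda+1)/S=e^{-O(d)}$. Its second term has absolute value at most
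$$\frac{2(2\lambda)^{2d+2}}{(2d+1)!}=e^{-d\log d+O(d)}.$$
For large $S$, every bracket is positive and the configuration is feasible.

Since $\sqrt{n\log n}=O(\sqrt S\log S)$, we can fix $S$ larger than the bound of Step 2. Let $Y^*$ be the maximum of $Y$ for this $n$. Every maximizer has $t_n>1$.

Now decrease $n$ to the smallest value at which $Y^*$ is attained. Nodes of weight zero can always be added, so $Y^*$ is still the maximum, and every maximizer still has $t_n>1$. By minimality, every maximizer has distinct nodes and $\alpha_j>0$ for $1<j<n$. Also $\alpha_1>0$, since otherwise $F_\theta>0$ near $-\infty$. Similarly, $t_n=Y$ is possible only if $\alpha_n=0$.

**Step 4: multipliers.** We use the following alternative. Consider a smooth family of functions, all negative outside one bounded interval. Suppose one member is nonpositive and has a finite zero set $\mathcal Z$. By Gordan's theorem, one of the following holds at that member.

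- **(i)** Some parameter direction has negative derivative at every $z\in\mathcal Z$. A small move in that direction makes the function negative everywhere.
- **(ii)** There is a probability vector $w$ on $\mathcal Z$ such that the $w$-average of the values has zero gradient in the parameters.

At a maximizer, vary $t_2,\dots,t_n$ and the positive weights. The left tail stays negative because $\alpha_1>0$. The right tail stays negative because either $t_n<Y$ or $\alpha_n$ is held at zero.

Alternative (i) would let us increase $Y$, exchanging the roles of $t_n$ and $Y$ if they cross while $\alpha_n=0$. So (ii) holds. With $h=\sum_zw_z\phi_z$, the average in question is
$$h(0)-h(t_n)-h(Y)+\sum_j\alpha_jh'(t_j).$$
Setting its derivatives to zero gives
$$h'(t_j)=0\ \ (1\le j\le n),\qquad\alpha_jh''(t_j)=0\ \ (2\le j\le n).\tag{11}$$
In particular, $h'$ has at least $2n-2$ zeros, counted with multiplicity.

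Every zero of $F_\theta$ is multiple. If $\alpha_n=0$, Fact 1 gives $|\mathcal Z|\le n-1$, and then $h'$ has at most $2n-3$ zeros. Hence $\alpha_n>0$ and $t_n<Y$.

Fact 1 now gives $|\mathcal Z|\le n$. The $2n-1$ zeros listed in (11) are therefore all the zeros of $h'$. Since $h'>0$ near $-\infty$,
$$h''(0)<0,\qquad h'(Y)<0.\tag{12}$$
This holds for every maximizer and every probability vector on its zeros that satisfies (11).

If $Y$ is also allowed to vary, (12) rules out alternative (ii). So every maximizer is a limit of configurations with $F_\theta<0$ everywhere.

**Step 5: replacing derivatives by clusters.** Write $k-2=W_1+\dots+W_n$, with integers $W_j$ that differ by at most one. Put $g_j=t_j-\alpha_j/W_j$ and
$$F^k_\theta=\phi_0-\phi_{g_n}-\phi_Y+\sum_jW_j(\phi_{t_j}-\phi_{g_j}).$$
Let $\mathcal O$ be a compact neighborhood of the set of maximizers, contained in the open set
$$\{0<t_2<\dots<t_n<Y,\ \ t_n>1,\ \ \alpha_j>0\text{ for all }j\}.$$
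As $k\to\infty$, $F^k_\theta\to F_\theta$ uniformly on $\mathcal O\times\mathbb R$.

For large $k$, all these functions are negative outside one bounded interval. For $x\le-1$, the first cluster term is at most $\alpha_1(x+1)\phi_0(x)$ and the other cluster terms are negative. For $x\ge t_n$, the $j$th cluster term is at most $\alpha_j(x+1)\phi_{t_n}(x)$, so $-\phi_Y$ eventually dominates.

Maximize
$$J=Y-k^{-1/2}\sum_jt_j$$
over those $\theta\in\mathcal O$ with $F^k_\theta\le0$. Any configuration in $\mathcal O$ with $F_\theta<0$ everywhere satisfies this constraint for large $k$. By the end of Step 4, the new maximizers exist for large $k$, and all their limit points maximize the original problem. In particular, they are eventually interior to $\mathcal O$.

Apply the alternative at a new maximizer, varying $t_2,\dots,t_n$ and $\alpha$ while holding $J$ fixed. Alternative (i) would let us increase $J$. So there is $h=\sum_zw_z\phi_z$, taken over zeros of $F_\theta^k$, with
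$$h'(g_j)=0\ \ (1\le j\le n),\qquad W_jh'(t_j)=k^{-1/2}h'(Y)\ \ (2\le j\le n).$$
By Taylor's theorem, for $j\ge2$,
$$\alpha_jh''(g_j)=k^{-1/2}h'(Y)+O(1/k).\tag{13}$$

The measures $w$ are supported in a fixed bounded interval. Every subsequential limit of $(\theta,w)$ consists of an original maximizer and a probability measure on its zeros satisfying (11). By (12), both $h''(g_1)$ and $h'(Y)$ are therefore below a fixed negative constant for large $k$. Then (13) gives $h''(g_j)<0$ for every $j$.

Finally, take as true means $W_j$ copies of each $t_j$ and one further copy of $0$. Take as generator means $W_j$ copies of each $g_j$, one further copy of $g_n$, and $\bar\mu_k=Y$. This gives $k-1$ true means and $k$ generator means. The functions $F=F^k_\theta$ and $h$ have all the required properties. ∎
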